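\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\Branch}{\textnormal{\textsc{Branch}}}

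\title{Learning Multiple Secrets with Near-Linear Queries\\ in Logarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Generalized Mastermind problem asks us to recover a hidden set of $n$ points of $\{0,1\}^d$ from an oracle that answers each query with a nearest hidden point. Prabhu and Woodruff solved it with $\exp(O(\sqrt{d\log d\log n}))$ queries in two rounds, and Black, Roy and Soriano with $(nd)^{O(\log d)}$ queries in $O(\log d)$ rounds. We give a randomized algorithm that makes $n\polylog(nd)$ queries in $O(\log(nd))$ rounds. For $n=d^{\Theta(1)}$ it is near-optimal in both resources at once: the number of queries is optimal up to polylogarithmic factors, and we prove that every algorithm with polynomially many queries needs $\Omega(\log d)$ rounds. More generally, for every $n$ and every $k\ge 2$, we use $n^{1+1/k}\polylog(nd)$ queries and $O(\log(d/\log n)+k\log k)$ rounds. For fixed $k$, this number of rounds is optimal up to a constant factor as soon as $n$ exceeds a sufficiently large power of $\log d$. The algorithm is a branching process in which queries reproduce according to likelihood ratios computed from the oracle's answers.
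\end{abstract}

\section{Introduction}
In Mastermind, one player hides a string and the other tries to identify it by making guesses and learning how close they are. Knuth \cite{Knu77} found an optimal strategy for the commercial game, and Chv\'atal \cite{Chv83} analyzed the game with many positions and colors. When the numbers of positions and colors are equal, a long line of work, including that of Doerr et al.\ \cite{DDST16}, led to the linear-query strategy of Martinsson and Su \cite{MS24}.

\subsection{The Game With Many Secrets}
Prabhu and Woodruff \cite{PW24} introduced a version of the game in which many strings are hidden together. The new difficulty is that secrets that have already been found can shield the remaining ones.

\begin{problem}\label{prob:main}
The codemaker hides a set $H\subseteq\{0,1\}^d$ of $n\ge 2$ points. A query is a point $\vq\in\{0,1\}^d$, and its answer is a point of $H$ at minimum Hamming distance from $\vq$. The codebreaker knows $n$ and $d$ and must output $H$.
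\end{problem}

Ties are broken by an adversary. It may see everything that has happened so far, including all queries of the current round, but not the codebreaker's future coin tosses.

\begin{definition}[Rounds]
An algorithm uses $r$ \emph{rounds} if it submits its queries in at most $r$ batches, choosing each batch from its own coins and the answers to earlier batches.
\end{definition}

\subsection{Motivation}
Problem~\ref{prob:main} models the extraction of a data set through a nearest neighbor interface. Queries measure the total work of such an extraction, and rounds measure its duration when requests can be sent in parallel. An answer contains only one point, so one cannot hope for much less than linear work. Some adaptivity is also unavoidable \cite{PW24}. We ask whether the two costs conflict: must an algorithm that uses as few rounds as possible waste almost all of its queries?

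\subsection{Our Contributions}
We show that it need not. For every integer $k\ge2$ we solve Problem~\ref{prob:main} with
\[
n^{1+1/k}\polylog(nd)\ \text{ queries}\qquad\text{in}\qquad O\!\left(\log\frac{d}{\log n}+k\log k\right)\ \text{ rounds}
\]
(Theorem~\ref{thm:main}). Taking $k\approx\log n/\log\log n$ gives $n\polylog(nd)$ queries in $O(\log(nd))$ rounds. Taking $k\approx\log d/\log\log d$ gives $n^{1+o(1)}\polylog d$ queries in $O(\log d)$ rounds, however large $n$ is.

We also prove that $\Omega(\log(d/\log n))$ rounds are necessary for any algorithm with $\poly(n)$ queries, provided $n\ge\log^3 d$ (Theorem~\ref{thm:lb}). So lowering the budget from $n^{100}$ to $n^{1.01}$ changes the optimal number of rounds by at most a constant factor (Corollary~\ref{cor:tight}). For $n=d^{\Theta(1)}$ the same holds all the way down to $n\polylog n$ queries. The table compares the bounds in this regime.

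\begin{center}
\begin{tabular}{lccc}
\hline
 & Queries & Rounds & Rounds needed for $\poly(d)$ queries\\
\hline
\cite{PW24} & $\exp(O(\sqrt d\log d))$ & $2$ & $\Omega(\log\log d)$\\
\cite{BRS26} & $\exp(O(\log^2 d))$ & $O(\log d)$ & \\
This paper & $n\polylog n$ & $O(\log d)$ & $\Omega(\log d)$\\
\hline
\end{tabular}
\end{center}

The exponent in our polylogarithmic factor is a large absolute constant, which we have not optimized. We do not improve the known upper bounds for a constant number of rounds when $n=\poly(d)$.

\subsection{Related Work}
Besides their two-round algorithm, Prabhu and Woodruff \cite{PW24} proved that $r$ rounds require $\exp(\Omega(d^{3^{-(r-1)}}))$ queries, and they asked for an algorithm with polynomially many queries. The closest work to ours is that of Black, Roy and Soriano \cite{BRS26}. They repeatedly refine a net for $H$ by sampling around its points and finish with an exhaustive search. This takes $(nd)^{O(d^{1/r}\log d)}$ queries in $r=O(\log d)$ rounds. They also show that $\Omega(n\log n)$ queries are needed for infinitely many pairs $(n,d)$, whatever the number of rounds. Black and So \cite{BS26} study the problem in general normed spaces, where its worst-case complexity is governed by the kissing number.

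We keep the outer loop of \cite{BRS26}, in which a net is refined repeatedly, and replace both the refinement step and the final search. The observation that a query correlated with a secret is answered by a nearby secret comes from \cite{PW24,BRS26}. Our lower bound follows the plan of \cite{PW24}: a randomly shifted instance is protected by blocking points placed in disjoint blocks of coordinates, with one layer for each round.

Several tools come from other areas. Our branching process belongs to the family of ``go with the winners'' algorithms \cite{AV94} and sequential Monte Carlo samplers \cite{DDJ06}, and it reverses a noising process as diffusion models do \cite{SWMG15}. Its population is controlled by the maximum-likelihood sum of Shtarkov \cite{Sht87}. Our estimate of its survival probability is a variant of Lyons's capacity bound for percolation on trees \cite{Lyo92}. The way we count steps was suggested by Radzik's analysis of the discrete Newton method \cite{Rad92}. We prove all the statements we need from these areas.

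\section{Preliminaries}
\subsection{Notation}
From now on the hypercube is $\{\pm1\}^d$, so that Hamming distance satisfies $\langle\vx,\vy\rangle=d-2\dist(\vx,\vy)$. A \emph{nearest point} to $\vq$ is a point of $H$ at distance $\dist(\vq,H)$ from it. A set $S\subseteq H$ is an \emph{$R$-net} if every point of $H$ is within distance $R$ of $S$. We write $\log$ for $\log_2$ and put $\ell=\ln(10n)$. Constants in $O(\cdot)$ are absolute unless we say otherwise.

\subsection{Some Useful Facts About Noise}
For $\beta>0$, define the distribution
\[
P_{\vx,\beta}(\vq)=\frac{e^{\beta\langle\vx,\vq\rangle}}{(2\cosh\beta)^d}.
\]
Under it, the coordinates of $\vq$ agree with $\vx$ independently with probability $(1+\theta)/2$, where $\theta=\tanh\beta$ is the \emph{correlation}. The letters $\beta$ and $\theta$, with matching subscripts or primes, are always related in this way. Let
\[
\psi(\beta)=\ln\cosh\beta=-\tfrac12\ln(1-\theta^2).
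\]
We have $\theta^2/2\le\psi(\beta)\le\beta^2/2$ and $\psi(\beta)=\Theta(\min\{\beta,\beta^2\})$. Also $\psi(\beta)\le\theta^2$ when $\theta\le1/2$.

\begin{fact}\label{fact:noise}
Let $\vx\in H$ and $\vq\sim P_{\vx,\beta}$.
\begin{enumerate}
\item[(a)] For every $\vs$, we have $\E[P_{\vx,\beta}(\vq)/P_{\vs,\beta}(\vq)]\le e^{8\psi(\beta)\dist(\vx,\vs)}$.
\item[(b)] For every $\rho>0$, with probability at least $1-ne^{-\psi(\beta)\rho}$, all nearest points to $\vq$ are at distance less than $\rho$ from $\vx$.
\end{enumerate}
\end{fact}
\begin{proof}
In (a), each coordinate where $\vx$ and $\vs$ differ contributes a factor $\cosh(3\beta)/\cosh\beta=4\cosh^2\beta-3\le\cosh^8\beta$. For (b), a point $\vh$ is at least as close to $\vq$ as $\vx$ is with probability at most $\E e^{\beta\langle\vh-\vx,\vq\rangle/2}=(\cosh\beta)^{-\dist(\vx,\vh)}$. Take a union bound over $\vh\in H$.
\end{proof}

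\begin{definition}[Paths]
A \emph{schedule} with $T$ steps is a sequence $0<\beta_0<\dots<\beta_T$. A \emph{path from $\vx$} is a random sequence $(\vq_0,\dots,\vq_T)$ generated backwards. First draw $\vq_T\sim P_{\vx,\beta_T}$. Then obtain $\vq_j$ from $\vq_{j+1}$ by flipping each coordinate independently with probability $(1-\theta_j/\theta_{j+1})/2$. We write $\omega_j=(\vq_0,\dots,\vq_j)$, and $P_\vx(\omega_j)$ for the probability of this prefix.
\end{definition}

Correlations multiply, so $\vq_j\sim P_{\vx,\beta_j}$, and deleting some entries of a path gives a path for the shorter schedule. The flips do not depend on $\vx$. Hence
\begin{equation}\label{eq:ratio}
\frac{P_\vh(\omega_j)}{P_\vx(\omega_j)}=\frac{P_{\vh,\beta_j}(\vq_j)}{P_{\vx,\beta_j}(\vq_j)}
=e^{2\beta_j(\dist(\vq_j,\vx)-\dist(\vq_j,\vh))}.
\end{equation}
In particular, \emph{the answer to the query $\vq_j$ maximizes $P_\vh(\omega_j)$ over $\vh\in H$.}

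Read forwards, a path is a Markov chain whose coordinates evolve independently. We denote its transition probabilities by $P_\vx(\vq_{j+1}\mid\vq_j)$. Consider a step from correlation $\theta$ to $\theta'=\theta+\Delta$. By Bayes' rule, a coordinate that disagrees with $\vx$ flips with probability $\alpha$, and one that agrees with $\vx$ flips with probability $\gamma$, where
\begin{equation}\label{eq:flip}
\alpha=\frac{(1+\theta')\Delta}{2\theta'(1-\theta)},\qquad
\gamma=\frac{(1-\theta')\Delta}{2\theta'(1+\theta)}.
\end{equation}
The identities $\alpha-\gamma=\frac{(\theta+\theta')\Delta}{\theta'(1-\theta^2)}$ and $1-\alpha=\frac{(1-\theta')(1+\theta/\theta')}{2(1-\theta)}$ give
\begin{equation}\label{eq:flipbounds}
0\le\alpha-\gamma\le\frac{2\Delta}{1-\theta^2},\qquad 1-\alpha\ge\frac{1-\theta'}2 .
\end{equation}

The next fact follows by differentiating a multilinear polynomial; see \cite[Section 8.4]{OD14}.

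\begin{fact}[Margulis--Russo Formula]\label{fact:russo}
Let $\vq^{i+}$ and $\vq^{i-}$ be $\vq$ with its $i$-th coordinate set to $x_i$ and to $-x_i$, respectively. For every function $\phi$ on the hypercube and $\vq\sim P_{\vx,\beta}$,
\[
-\frac{d}{d\theta}\E\,\phi(\vq)=\frac12\sum_{i=1}^d\E\big[\phi(\vq^{i-})-\phi(\vq^{i+})\big].
\]
\end{fact}

\section{Results for Problem~\ref{prob:main}}
We first present the algorithm, and then show that its number of rounds cannot be reduced.

\subsection{A Branching Algorithm}\label{sec:alg}

\paragraph{Overview of Algorithms \ref{alg:branch} and \ref{alg:main}.}
A path from a secret $\vx$ starts with a very noisy copy of $\vx$ and ends with a query whose answer is close to $\vx$. We would like to follow one such path for each secret, without knowing the secrets. Algorithm~\ref{alg:branch} maintains a population of partial paths, called \emph{particles}. Each particle carries an \emph{intensity} $M$, which should be thought of as the expected number of copies of its path in the population.

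By \eqref{eq:ratio}, one query reveals $\max_{\vh\in H}P_\vh(\omega_j)$, and we let the particle reproduce so as to bring the intensity to this value. The maximum is at least $P_\vx(\omega_j)$ for every secret $\vx$, so no secret is neglected. Its sum over all paths is at most $n$, so the population stays small. A particle may have a huge number of children, which lets the population spread over a large cluster of secrets in a single round.

Each child extends its path as if the secret were an answer already seen, its \emph{guide}. The step must be short enough for the guide to be a reasonable substitute for $\vx$. At small correlations the guide is the latest answer. Short steps are then needed only occasionally, so we can afford to guess when. At large correlations we use a fixed schedule and an older answer as the guide.

\begin{algorithm}[ht]
\caption{$\Branch(S,(\beta_0,\dots,\beta_T),\lambda)$, for a nonempty set $S\subseteq H$ and an integer lag $\lambda\ge0$}
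\label{alg:branch}
\begin{algorithmic}[1]
\STATE For each $\vs\in S$, draw a $\mathrm{Poisson}(1)$ number of independent points $\vq_0\sim P_{\vs,\beta_0}$. Each is a particle of generation $0$, with intensity $\sum_{\vs'\in S}P_{\vs',\beta_0}(\vq_0)$.
\FOR{$j=0,\dots,T$}
\STATE In one round, query the last point $\vq_j$ of every particle of generation $j$.
\FOR{each particle of generation $j$, if $j<T$}
\STATE Let $\omega_j$ be its path and $M$ its intensity. Let $\vh_0,\dots,\vh_j$ be the answers given to its ancestors and to itself. Its guide is $\vg=\vh_{\max\{0,j-\lambda\}}$.
\STATE Give it a $\mathrm{Poisson}(P_{\vh_j}(\omega_j)/M)$ number of children. Each child independently appends a point $\vq_{j+1}\sim P_\vg(\cdot\mid\vq_j)$ and gets intensity $P_{\vh_j}(\omega_j)\,P_\vg(\vq_{j+1}\mid\vq_j)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

We now specify the schedules. Let $k\ge2$ be a power of two, and put
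\[
L=1+\ell/k,\qquad J=2\log k,\qquad N=1440J,\qquad R(\eta)=2\ell/\eta^2.
\]

A \emph{coarse schedule with target $\eta\le1/32$} is chosen at random as follows. Draw $\sigma$ uniformly from $[0,1)$ and cut $[\sigma,\sigma+J]$ into $J$ unit intervals. Repeatedly take the leftmost unexamined interval and toss a fair coin, either keeping the interval or splitting it into two unexamined halves. Stop when all intervals have been examined or $N$ splits have been made. If $\tau_0<\dots<\tau_T$ are the resulting endpoints, the correlations of the schedule are
\[
\theta_j=\theta(\tau_j),\qquad\text{where }\ \theta(\tau)=2^\tau\eta/k^2.
\]
Thus $T\le J+N$, $\theta_0\le2\eta/k^2$, $\eta\le\theta_T\le2\eta$ and $\theta_{j+1}\le2\theta_j$. Given $\sigma$, each partition obtainable by at most $N$ splits is chosen with probability at least
\[
p_0=2^{-(J+2N)}=k^{-O(1)}.
\]

The \emph{fine schedule} is $\beta_j=2^{j/k}/k$ for $0\le j\le T$, where
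\[
T=\lceil k\log(k\beta^*)\rceil,\qquad \beta^*=\min\{\ell,\ 1+\ln(1+dk/\ell)\}.
\]
It satisfies $\beta_T\ge\beta^*$ and $T+1\le(k\ell)^{O(1)}$.

\begin{algorithm}[ht]
\caption{Recovering $H$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $K=\lceil(e^Lk\ell)^{C_0}\log(2d)\rceil$ for a large constant $C_0$, and let $m=\lceil\log_k(d/\log n)\rceil$.
\STATE Query any point, and let $S$ consist of the answer.
\FOR{$i=m-1,\dots,0$}
\STATE Perform $K$ independent runs of $\Branch$ from $S$ in parallel. Each has lag $0$ and its own coarse schedule with target $\eta_i=k^{-i}/32$. Then add all answers to $S$.
\ENDFOR
\STATE Perform $K$ independent runs of $\Branch$ from $S$ in parallel, with lag $k$ and the fine schedule. Add all answers to $S$, and output $S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all $2\le n\le2^d$ and every integer $k\ge2$, there is a randomized algorithm for Problem~\ref{prob:main} that recovers $H$ with probability at least $2/3$, uses $O(\log(d/\log n)+k\log k)$ rounds, and makes at most $n^{1+1/k}(k\log n)^{O(1)}\log^2(2d)$ queries.
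\end{theorem}

There is no benefit in taking $k$ much larger than $\log n$, so the query bound may be read as $n^{1+1/k}\polylog(nd)$. The choice $k=\Theta(\log n/\log\log n)$ gives the following.

\begin{corollary}\label{cor:linear}
Problem~\ref{prob:main} can be solved with $n\polylog(nd)$ queries in $O(\log(nd))$ rounds.
\end{corollary}

The proof of Theorem~\ref{thm:main} has four lemmas. Lemma~\ref{lem:survive} reduces the success of the branching process to a statement about one random path. Lemmas~\ref{lem:coarse} and~\ref{lem:fine} prove that statement for the two kinds of schedule. Lemma~\ref{lem:cost} bounds the number of queries.

\subsubsection{From One Path to the Whole Population}
We use the following consequence of Poisson thinning. Given the answers of a round, the numbers of children of the different particles with the different possible last points are independent Poisson variables. Their means are $M'/M$, where $M$ is the intensity of the parent and $M'$ is the intensity such a child would have. Likewise, the number of initial particles at $\vq_0$ is Poisson with mean equal to their intensity, independently for different $\vq_0$.

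A \emph{tie rule} assigns to every prefix $\omega_j$ a nearest point $\vh_j$ to $\vq_j$. Under a tie rule, the intensity of a particle is a function $M(\omega_j)$ of its path.

\begin{definition}[Reliability]
Fix $\vx\in H$, a set $X\subseteq H$, a number $B\ge1$, and the inputs to $\Branch$. Under a given tie rule, a path is \emph{good} if all nearest points to $\vq_T$ lie in $X$, and
\[
P_\vx(\omega_j)\le B\,M(\omega_j)\qquad\text{for all }0\le j\le T.
\]
The \emph{reliability} of the run for $(\vx,X,B)$ is the minimum, over all tie rules, of the probability that a path from $\vx$ is good.
\end{definition}

The oracle need not follow a tie rule. The next proof shows that it gains nothing by departing from one.

\begin{lemma}\label{lem:survive}
Perform $K$ runs of $\Branch$ in parallel with independent coins. Suppose that each has at most $T^*$ steps, and that their reliabilities for $(\vx,X,B)$ are $p_1,\dots,p_K$. Then the probability that no answer lies in $X$ is at most
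\[
\exp\left(-\frac{p_1+\dots+p_K}{B(T^*+1)}\right).
\]
\end{lemma}
\begin{proof}
Consider one run, with $T$ steps. The \emph{record} $\zeta=(\vq_0,\vh_0,\dots,\vh_{j-1},\vq_j)$ of a particle determines its intensity $M(\zeta)$. Define $u(\zeta)\in[0,1]$ by backward induction. For $j=T$, let $u(\zeta)=1$ if all nearest points to $\vq_T$ lie in $X$, and $u(\zeta)=0$ otherwise. For $j<T$, let
\begin{equation}\label{eq:u}
u(\zeta)=\min_{\vh}\left[1-\exp\left(-\sum_{\vq}\frac{M(\zeta,\vh,\vq)}{M(\zeta)}\,u(\zeta,\vh,\vq)\right)\right],
\end{equation}
where $\vh$ ranges over the nearest points to $\vq_j$.

A Poisson variable $Z$ with mean $\mu$ satisfies $\E(1-u)^Z=e^{-\mu u}$. So, whichever answer a particle with record $\zeta$ receives, the expected product of $1-u$ over its children is at most $1-u(\zeta)$. Take the product of $1-u$ over the current particles of all runs, where a finished run contributes its last generation. Different particles reproduce independently given the answers, so this product is a nonnegative supermartingale. Its final value is $1$ if no answer lies in $X$. Its initial expectation is the product, over the runs, of $\exp(-\sum_{\vq_0}M(\vq_0)u(\vq_0))$. It therefore suffices to prove that a run of reliability $p$ satisfies
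\begin{equation}\label{eq:root}
\sum_{\vq_0}M(\vq_0)u(\vq_0)\ge\frac{p}{B(T+1)}.
\end{equation}

Choosing minimizers in \eqref{eq:u} successively for $j=0,1,\dots,T-1$, and arbitrary answers for $j=T$, defines a tie rule. Under it, $M$ and $u$ are functions of $\omega_j$. Let $\nu(\omega_j)$ be the probability that a path from $\vx$ begins with $\omega_j$ and is good, and put
\[
y(\omega_j)=\frac{\nu(\omega_j)}{B\,M(\omega_j)}.
\]
If $\nu(\omega_j)>0$, then $\nu(\omega_j)\le P_\vx(\omega_j)\le BM(\omega_j)$. Hence $y\le1$ always.

We claim that $u(\omega_j)\ge y(\omega_j)/(T-j+1)$. For $j=T$ this holds because $u=1$ on good paths and $y=0$ on all others. For $j<T$, by induction, the sum in \eqref{eq:u} is at least
\[
\sum_\vq\frac{\nu(\omega_j,\vq)}{B\,M(\omega_j)(T-j)}=\frac{y(\omega_j)}{T-j}.
\]
Since $1-e^{-z}\ge z/(1+z)$ for $z\ge0$, we get
\[
u(\omega_j)\ge\frac{y(\omega_j)}{T-j+y(\omega_j)}\ge\frac{y(\omega_j)}{T-j+1}.
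\]
The case $j=0$ gives \eqref{eq:root}, because $\sum_{\vq_0}\nu(\vq_0)\ge p$.
\end{proof}

\subsubsection{The Coarse Schedule}
The next lemma will let us shrink the radius of a net by a factor $k^2$ in $O(\log k)$ rounds.

\begin{lemma}\label{lem:coarse}
Let $\eta\le1/32$, let $S$ be an $R(\eta/k)$-net, and let $\vx\in H$. Let $X$ consist of the points of $H$ within distance $R(\eta)$ of $\vx$. For some $B=(e^Lk)^{O(1)}$, a run with lag $0$ and a random coarse schedule with target $\eta$ has expected reliability at least $p_0/2$ for $(\vx,X,B)$.
\end{lemma}
\begin{proof}
With lag $0$, we have $M(\omega_{j+1})=P_{\vh_j}(\omega_{j+1})$. So we need the answer to $\vq_j$ to remain nearly as likely as $\vx$ after one more step. Two quantities decide whether it does. Its lead over $\vx$ is
\[
D(\vq)=\dist(\vq,\vx)-\dist(\vq,H)\ge0.
\]
The rate at which it loses this lead is controlled by
\[
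b(\vq)=\max_{\vh}\big|\{i: q_i=x_i\ne h_i\}\big|,
\]
where $\vh$ ranges over the nearest points to $\vq$. Put
\[
c=L/\eta\ge32,\qquad \Gamma(\vq)=\frac{24\,b(\vq)}{D(\vq)+c}.
\]
Call a step from correlation $\theta$ to $\theta+\Delta$ \emph{safe} if the point $\vq$ of the path at correlation $\theta$ satisfies $\Delta\Gamma(\vq)\le1$. This notion does not depend on the tie rule.

\begin{claim}\label{clm:safe}
Fix a coarse schedule and a prefix $\omega_j$ for which the next step is safe. Let $\vh$ be any nearest point to $\vq_j$. For a path from $\vx$ and any $B\ge1$,
\[
\Pr\big[P_\vx(\omega_{j+1})>B\,P_\vh(\omega_{j+1})\ \big|\ \omega_j\big]\le e^LB^{-1/3}.
\]
\end{claim}
\begin{proof}
Write $\vq=\vq_j$, $\vq'=\vq_{j+1}$, $D=D(\vq)$, $t=\theta_{j+1}$ and $\Delta=t-\theta_j$. Then $t\le2\eta\le1/16$ and $\Delta\le t/2$. By \eqref{eq:flip} and \eqref{eq:flipbounds},
\[
\gamma\le\alpha\le0.6\Delta/t\le0.3,\qquad \alpha-\gamma\le2.1\Delta.
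\]
Let $U$ be the set of coordinates where $\vh$ and $\vx$ differ. Within $U$, the point $\vq$ agrees with $\vx$ in some number $b\le b(\vq)$ of coordinates, and with $\vh$ in $b+D$ coordinates. Let $Y=\sum_{i\in U}x_iq_i'$. Using $e^{\pm2t}-1\le\pm2t+3t^2$, we obtain
\begin{align*}
\ln\E[e^{tY}\mid\omega_j]
&\le-tD+(b+D)\alpha(e^{2t}-1)+b\gamma(e^{-2t}-1)\\
&\le-tD\big(1-\alpha(2+3t)\big)+b\big(2t(\alpha-\gamma)+6t^2\alpha\big)\\
&\le t\,(8\Delta b-D/3).
\end{align*}
Safety gives $8\Delta b\le(D+c)/3$, so this is at most $tc/3\le L$. By \eqref{eq:ratio}, $P_\vx(\omega_{j+1})/P_\vh(\omega_{j+1})=e^{2\beta_{j+1}Y}$, and $2\beta_{j+1}\le3t$. The event in the claim thus implies $e^{tY}>B^{1/3}$. Apply Markov's inequality.
\end{proof}

The coordinates counted by $b(\vq)$ are also coordinates whose flipping would increase the lead. Hence $\Gamma$ can be large on average only while the expected logarithm of the lead is falling quickly. This is the reason that few steps suffice.

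\begin{claim}\label{clm:integral}
Let $\E_\theta$ denote expectation over $\vq\sim P_{\vx,\beta}$. Then $\displaystyle\int_{\eta/k^2}^{2\eta}\E_\theta\Gamma(\vq)\,d\theta\le144\ln k$.
\end{claim}
\begin{proof}
Let $\phi(\vq)=\ln(1+D(\vq)/c)\ge0$. Flipping a coordinate away from $\vx$ increases the distance to $\vx$ by one and the distance to $H$ by at most one. So $D$ does not decrease, and every difference in Fact~\ref{fact:russo} is nonnegative.

Let $\vh$ attain the maximum in $b(\vq)$. If $q_i=x_i\ne h_i$, then $\vq^{i+}=\vq$ and $D(\vq^{i-})\ge D(\vq)+2$. Keeping only these coordinates gives
\[
-\frac{d}{d\theta}\E_\theta\phi\ \ge\ \frac12\,\E_\theta\left[b\ln\left(1+\frac2{D+c}\right)\right]\ \ge\ \frac12\,\E_\theta\frac{b}{D+c}\ =\ \frac{\E_\theta\Gamma}{48}.
\]
The integral is therefore at most $48\,\E_{\eta/k^2}\phi$.

By \eqref{eq:ratio}, $\E_\theta e^{2\beta D}=\sum_\vq\max_{\vh\in H}P_{\vh,\beta}(\vq)\le n$. Jensen's inequality and $\beta\ge\theta$ give $\E_\theta D\le\ell/(2\theta)$. Since $c\ge\ell/(k\eta)$, another application of Jensen's inequality gives
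\[
\E_{\eta/k^2}\phi\le\ln(1+k^3/2)\le3\ln k.\qedhere
\]
\end{proof}

We now couple the paths for all coarse schedules. Given $\sigma$, draw one path from $\vx$ with correlations $\theta(\tau)$, where $\tau$ runs through $[\sigma,\sigma+J]$ in steps of $2^{-N}$. Draw it independently of the coins that choose the partition. Its restriction to any coarse schedule with this $\sigma$ is a path from $\vx$ for that schedule.

\begin{claim}\label{clm:partition}
With probability at least $0.9$ over $\sigma$ and this path, some partition obtainable by at most $N$ splits has only safe steps.
\end{claim}
\begin{proof}
For $0\le i\le N$, consider the $J2^i$ intervals of length $2^{-i}$ that tile $[\sigma,\sigma+J]$. Such an interval with left endpoint $\tau$ has
\[
\Delta=\theta(\tau)\big(2^{2^{-i}}-1\big)\le2^{-i}\theta(\tau).
\]
It is therefore unsafe with probability at most $f_i(\tau)=\Pr_{\theta(\tau)}[\,2^i<\theta(\tau)\Gamma(\vq)\,]$. Averaging over $\sigma$, the expected number of unsafe intervals of this length is at most
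\[
\sum_{a=0}^{J2^i-1}\int_0^1f_i(\sigma+a2^{-i})\,d\sigma\le2^i\int_0^{J+1}f_i(\tau)\,d\tau.
\]
For any $y\ge 0$, the sum of $2^i$ over those $i\ge0$ with $2^i<y$ is at most $2y$. By Claim~\ref{clm:integral}, the expected number of unsafe intervals of all these lengths is thus at most
\[
2\int_0^{J+1}\theta(\tau)\,\E_{\theta(\tau)}\Gamma\,d\tau=\frac2{\ln2}\int_{\eta/k^2}^{2\eta}\E_\theta\Gamma\,d\theta\le288\log k=N/10.
\]
With probability at least $0.9$, there are at most $N$ of them. In that case, start from the unit intervals and keep splitting unsafe intervals. An interval of length $2^{-N}$ is never split, since it and its ancestors would be $N+1$ unsafe intervals. The process ends after at most $N$ splits, with only safe intervals.
\end{proof}

The first and last points of the path do not depend on the partition. Let $\vs\in S$ be within distance $R(\eta/k)$ of $\vx$. Then $M(\vq_0)\ge P_{\vs,\beta_0}(\vq_0)$, and
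\[
8\psi(\beta_0)\dist(\vx,\vs)\le8\cdot\frac{4\eta^2}{k^4}\cdot\frac{2\ell k^2}{\eta^2}\le32L.
\]
If $B\ge10e^{32L}$, then Fact~\ref{fact:noise}(a) shows that $P_\vx(\vq_0)\le BM(\vq_0)$ with probability at least $0.9$. Since $\psi(\beta_T)R(\eta)\ge\ell$, Fact~\ref{fact:noise}(b) shows that all nearest points to $\vq_T$ lie in $X$ with probability at least $0.9$.

Let $\mathcal E$ be the event that these two conditions hold and all steps of the chosen schedule $\Sigma$ are safe. The coins choose any prescribed partition with probability at least $p_0$, so Claim~\ref{clm:partition} gives $\Pr[\mathcal E]\ge0.7p_0$. Now fix $\Sigma$ and any tie rule. By Claim~\ref{clm:safe} and a union bound over the steps, the path is good with probability at least
\[
\Pr[\mathcal E\mid\Sigma]-(J+N)e^LB^{-1/3}.
\]
This bound does not depend on the tie rule, so it also bounds the reliability. Choose $B=(e^Lk)^{O(1)}$ large enough that the subtracted term is at most $0.2p_0$, and average over $\Sigma$. This proves Lemma~\ref{lem:coarse}.
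\end{proof}

\subsubsection{The Fine Schedule}
At large correlations, the latest answer can be a poor guide. It tends to share the few remaining errors of the query, and a path from the guide almost never corrects them. An answer from $k$ steps earlier avoids this problem, because most of the errors that it shared have already disappeared.

\begin{lemma}\label{lem:fine}
Let $S$ be an $R(1/32)$-net and let $\vx\in H$. For some $B=(e^Lk\ell)^{O(1)}$, a run with lag $k$ and the fine schedule has reliability at least $e^{-L}/2$ for $(\vx,\{\vx\},B)$.
\end{lemma}
\begin{proof}
Fix a tie rule and draw a path from $\vx$. For $j<T$, let $i=\max\{0,j-k\}$, let $\vg=\vh_i$ be the guide, and put
\[
\Lambda_j=\frac{P_\vx(\vq_{j+1}\mid\vq_j)}{P_\vg(\vq_{j+1}\mid\vq_j)}.
\]
Since $P_{\vh_j}(\omega_j)\ge P_\vx(\omega_j)$, we have $P_\vx(\omega_{j+1})\le\Lambda_jM(\omega_{j+1})$. We must show that $\Lambda_j$ is rarely large.

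\begin{claim}\label{clm:moment}
For an absolute constant $C_1$, we have $\E[\Lambda_j^{1/6}\mid\omega_i]\le\exp\big(C_1\psi(\beta_i)\dist(\vx,\vg)/k\big)$.
\end{claim}
\begin{proof}
Write $\beta=\beta_j$, $\beta'=\beta_{j+1}$, $\delta=\beta'-\beta$ and $\Delta=\theta'-\theta$. Then $\delta\le\beta/k$ and $\beta_i\ge\beta/2$. By concavity of $\tanh$, we also have $\Delta\le\delta(1-\theta^2)$.

Given $\omega_i$, the guide is fixed and the coordinates evolve independently. The ratio $\Lambda_j$ is a product of one factor $\Lambda$ for each coordinate where $\vx$ and $\vg$ differ. It suffices to show that
\[
\E[\Lambda^{1/6}\mid\omega_i]\le\exp\big(O(\min\{\beta,\beta^2\}/k)\big).
\]
Assume that $\vx$ equals $+1$ in this coordinate, and let $\xi$ and $\xi'$ be its values in $\vq_j$ and $\vq_{j+1}$.

\emph{Case 1: $\beta\le1$.} Given $\omega_j$, the probabilities of a flip under $\vx$ and under $\vg$ are $\alpha$ and $\gamma$, in some order. For $v,w\in(0,1)$ we have
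\[
\frac{v^2}{w}+\frac{(1-v)^2}{1-w}=1+\frac{(v-w)^2}{w(1-w)}.
\]
As $\theta'\le\tanh2$ is bounded away from $1$, equations \eqref{eq:flip} and \eqref{eq:flipbounds} give
\[
\E[\Lambda\mid\omega_j]\le1+\frac{(\alpha-\gamma)^2}{\gamma(1-\alpha)}=1+O(\Delta\theta')=1+O(\beta^2/k).
\]
Jensen's inequality finishes this case.

\emph{Case 2: $\beta>1$.} Since $\beta_k=2/k\le1$, we have $j>k$ and $\beta_i=\beta/2$. By \eqref{eq:ratio}, $\Lambda=e^{2\beta'\xi'-2\beta\xi}$. So $\Lambda^{1/6}\le e^{\delta/3}$ unless $(\xi,\xi')=(-1,+1)$, in which case $\Lambda^{1/6}=e^{(\beta+\beta')/3}\le e^\beta$.

Unconditionally, $\xi=-1$ with probability $1/(1+e^{2\beta})$. Each value of this coordinate in $\vq_i$ has probability at least $1/(1+e^{\beta})$. By the Markov property,
\[
\Pr[\xi=-1\mid\omega_i]\le\frac{1+e^\beta}{1+e^{2\beta}}\le2e^{-\beta}.
\]
A flip then occurs with probability $\alpha\le\delta(1+\theta)/\theta'\le3\delta$, as $\theta'\ge\tanh1$. Therefore
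\[
\E[\Lambda^{1/6}\mid\omega_i]\le e^{\delta/3}+6\delta\le e^{7\beta/k}.\qedhere
\]
\end{proof}

Let $\eps=e^{-L}/(4(T+1))$. By Fact~\ref{fact:noise}(b), the guide satisfies $\psi(\beta_i)\dist(\vx,\vg)\le\ln(n/\eps)$ except with probability $\eps$. With Claim~\ref{clm:moment} and Markov's inequality, this gives
\[
\Pr[\Lambda_j>B]\le\eps+B^{-1/6}(n/\eps)^{C_1/k}\le\eps+B^{-1/6}e^{C_1L}\eps^{-C_1}.
\]
Some $\vs\in S$ is within distance $R(1/32)=2048\ell$ of $\vx$, and $\psi(\beta_0)\le1/(2k^2)$. So Fact~\ref{fact:noise}(a) gives $\Pr[P_\vx(\vq_0)>BM(\vq_0)]\le e^{O(L)}/B$. For a suitable $B=(e^L(T+1))^{O(1)}=(e^Lk\ell)^{O(1)}$, all the inequalities $P_\vx(\omega_j)\le BM(\omega_j)$ therefore hold except with probability $(2T+1)\eps\le e^{-L}/2$.

It remains to show that $\vx$ is the only nearest point to $\vq_T$ with probability at least $e^{-L}$. If $\beta_T\ge\ell$, then Fact~\ref{fact:noise}(b) with $\rho=1$ bounds this probability below by $1-n/\cosh\beta_T\ge0.8\ge e^{-L}$. Otherwise $\beta_T\ge\ln(1+dk/\ell)$, and
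\[
\Pr[\vq_T=\vx]=(1+e^{-2\beta_T})^{-d}\ge\exp(-de^{-2\beta_T})\ge e^{-\ell/k}\ge e^{-L}.
\]
In both cases the path is good with probability at least $e^{-L}/2$.
\end{proof}

\subsubsection{Counting Queries and Rounds}
\begin{lemma}\label{lem:cost}
In any run of $\Branch$, against any oracle, each generation has at most $n$ particles in expectation.
\end{lemma}
\begin{proof}
Generation $0$ has expected size $|S|\le n$. Let $Z_j$ be the sum of $\sum_{\vh\in H}P_\vh(\omega_j)/M$ over the particles of generation $j$. Then $\E Z_0=\sum_{\vq_0}\sum_{\vh\in H}P_\vh(\vq_0)=n$. Given the answers, the children of one particle contribute to $Z_{j+1}$, in expectation,
\[
\sum_\vq\frac{M'(\vq)}{M}\cdot\frac{\sum_{\vh\in H}P_\vh(\omega_j,\vq)}{M'(\vq)}=\frac{\sum_{\vh\in H}P_\vh(\omega_j)}{M},
\]
where $M'(\vq)$ is the intensity of a child that appends $\vq$. Hence $\E Z_j=n$ for all $j$. Given the answers, the expected size of generation $j+1$ is the sum of $P_{\vh_j}(\omega_j)/M$ over generation $j$, which is at most $Z_j$.
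\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first analyze Algorithm~\ref{alg:main} when $k$ is a power of two.

\emph{Correctness.} Put $\eta_m=k^{-m}/32$. The initial set $S$ is an $R(\eta_m)$-net, since $R(\eta_m)=2048\ell k^{2m}\ge d$. Suppose that $S$ is an $R(\eta_{i+1})$-net before iteration $i$, and fix $\vx\in H$. Apply Lemma~\ref{lem:survive} conditionally on the $K$ schedules, with $X$ and $B$ from Lemma~\ref{lem:coarse}. Then average over these independent schedules, using $e^{-y}\le1-y/2$ for $y\in[0,1]$. The probability that no answer is within distance $R(\eta_i)$ of $\vx$ is at most
\[
\exp\left(-\frac{Kp_0}{4B(J+N+1)}\right).
\]
Similarly, if $S$ is an $R(\eta_0)$-net before the last line, then Lemmas~\ref{lem:survive} and~\ref{lem:fine} show that $\vx$ is missed with probability at most $\exp(-Ke^{-L}/(2B(T+1)))$.

Both bounds have the form $\exp(-K/(e^Lk\ell)^{O(1)})$, with a constant that does not depend on $C_0$. For $C_0$ large enough, they are at most $1/(12nd)$. There are $n$ points and $m+1\le2d$ stages, so the output is $H$ with probability at least $5/6$.

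\emph{Rounds.} The loop takes at most $m(J+N+1)=O(\log(d/\log n)+\log k)$ rounds. The last line takes $O(k\log k+k\log\beta^*)$ rounds. Here
\[
k\log\beta^*\le k\log k+k\log(1+\beta^*/k)\le k\log k+2\beta^*,
\]
and $\beta^*=O(\log(d/\log n)+\log k)$. The total is $r=O(\log(d/\log n)+k\log k)$.

\emph{Queries.} By Lemma~\ref{lem:cost}, the expected number of queries is at most $rKn$. Abort whenever a batch would bring the total above $6rKn$. This adds at most $1/6$ to the failure probability. Since $e^L=e\,(10n)^{1/k}$,
\[
6rKn\le n^{1+C_0/k}(k\log n)^{O(1)}\log^2(2d).
\]
To obtain the theorem for a given integer $k$, run the algorithm with a power of two between $C_0k$ and $2C_0k$ in place of $k$.
\end{proof}

\subsection{A Matching Lower Bound on the Number of Rounds}

\begin{theorem}\label{thm:lb}
There is a constant $C$ with the following property. Let $A\ge1$, let $r\ge1$ be an integer, and suppose that
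\[
n\ge(CAr)^2\qquad\text{and}\qquad d\ge(CA)^{2r+1}\log n.
\]
Then no randomized algorithm with $r$ rounds and at most $n^A$ queries solves Problem~\ref{prob:main} with probability at least $2/3$ on every input.
\end{theorem}

In the construction of \cite{PW24}, each additional round roughly cubes the dimension. We give each layer $n^{\Omega(1)}$ blocking points, so that an additional round multiplies the dimension by only $O(A^2)$.

\paragraph{The hard distribution.}
Let $a=\lfloor\frac12\log n\rfloor$, and let $G$ be the least multiple of $a$ with $G\ge512\ln(40n^{A+1})$. Then $G/a=O(A)$. Put $\kappa=(32G/a)^2$, and $w_i=\kappa^{r+1-i}$ for $1\le i\le r+1$.

Reserve $r+1$ disjoint \emph{blocks} of coordinates. Block $i$ consists of $G$ \emph{cells} of $w_i$ coordinates each, and its cells are divided into $G/a$ \emph{groups} of $a$ cells. The blocks after block $i$ have at most $2Gw_{i+1}$ coordinates in total. For $C$ large, all the blocks together have at most $2G\kappa^r<d$ coordinates, and we leave coordinate $d$ outside them.

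Draw $\vz,\vy_1,\dots,\vy_r$ independently. Each is uniform on the blocks and equal to $+1$ elsewhere. For $i\le r$, the \emph{layer} $H_i$ has one point for each group of block $i$ and each nonempty set of cells in that group. This point is obtained from $\vz$ by negating the chosen cells and replacing all blocks after block $i$ by those of $\vy_i$. The last layer is $H_{r+1}=\{\vz\}$.

A point of $H_i$, for $i\le r$, first differs from $\vz$ in block $i$. So all these points are distinct, and their number is
\[
r(G/a)(2^a-1)+1\le r(G/a)\sqrt n\le n.
\]
Let $H$ be the union of the layers with a fixed set $H_0$ of points whose last coordinate is $-1$, of the size needed to make $|H|=n$. Such a set exists because $2^{d-1}\ge n$.

\begin{lemma}\label{lem:block}
Fix $1\le i\le r$ and a query $\vq$. Condition on $\vy_1,\dots,\vy_{i-1}$ and on the first $i-1$ blocks of $\vz$. With probability at least $1-3/(40n^A)$, some point of $H_i$ is strictly closer to $\vq$ than every point of $H_{i+1}\cup\dots\cup H_{r+1}$.
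\end{lemma}
\begin{proof}
The contribution $Y$ of a cell of block $i$ to $\langle\vq,\vz\rangle$ is a sum of $w_i$ independent uniform signs. Call the cell \emph{low} if $Y\le-\sqrt{w_i}/2$. Since $\E Y^4\le3w_i^2$, the Paley--Zygmund inequality gives $\Pr[Y^2\ge w_i/4]\ge3/16$. By symmetry, each cell is low with probability at least $3/32$, independently of the others.

By Hoeffding's inequality, at least $G/16$ cells are low, except with probability $e^{-G/512}$. Some group then has at least $a/16$ low cells. Let $\vh\in H_i$ be the point that negates them. All points of later layers agree with $\vz$ on the first $i$ blocks. So, on these blocks, the inner product of $\vq$ with $\vh$ exceeds its inner product with any such point by at least
\[
a\sqrt{w_i}/16=2G\sqrt{w_{i+1}}.
\]

Each of the at most $n$ points in layers $i,\dots,r+1$, indexed by its choice of cells, is uniform on the blocks after block $i$. By Hoeffding's inequality, these blocks contribute less than $G\sqrt{w_{i+1}}$ in absolute value to its inner product with $\vq$, except with probability $2e^{-G/4}$. If none of the exceptions occurs, then $\vh$ has a strictly larger inner product with $\vq$ than every point of a later layer. The exceptions have total probability at most $3ne^{-G/512}\le3/(40n^A)$.
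\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let the oracle return the lexicographically first nearest point. By Yao's principle, it suffices to consider a deterministic algorithm on the distribution above. We may assume that it makes at most $n^A$ queries whatever answers it receives.

Consider a simulated execution in which round $i$ is answered, by the same rule, from $H_0\cup\dots\cup H_i$ only. The queries of its $i$-th round are determined by $\vy_1,\dots,\vy_{i-1}$ and the first $i-1$ blocks of $\vz$. By Lemma~\ref{lem:block}, the expected number of simulated answers that differ from the true answers is at most $3/40$. So the real and simulated executions agree with probability at least $37/40$.

The simulated output does not depend on the last block of $\vz$. Given all other random choices, the $2^G$ values of that block are equally likely and give different sets $H$. The algorithm therefore succeeds with probability at most $3/40+2^{-G}<2/3$.
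\end{proof}

\begin{corollary}\label{cor:tight}
For each fixed $A>1$ there is a constant $C_A$ such that the following holds for all large $d$ and all $(\log d)^{C_A}\le n\le2^{d-1}$. The least number of rounds in which Problem~\ref{prob:main} can be solved with $n^A$ queries and success probability $2/3$ is
\[
\Theta\!\left(1+\log\frac d{\log n}\right),
\]
with constants depending only on $A$.
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:main} with $k=1+\lceil2/(A-1)\rceil$. For $C_A$ and $d$ large, its polylogarithmic factors are at most $n^{(A-1)/2}$.

For the lower bound, let $r$ be the largest integer with $(CA)^{2r+1}\log n\le d$. If $r<1$, then $d/\log n$ is bounded in terms of $A$, and the bound is trivial. Otherwise $r\le\log d$, so $n\ge\log^3d\ge(CAr)^2$, and Theorem~\ref{thm:lb} applies.
\end{proof}

\section{Conclusions and Open Problems}
For $n=d^{\Theta(1)}$, Generalized Mastermind can be solved with $n\polylog n$ queries in $O(\log d)$ rounds, and no polynomial number of queries allows asymptotically fewer rounds. For larger $n$, we attain the optimal order of rounds with $n^{1+\eps}$ queries for every fixed $\eps>0$.

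When $n$ is superpolynomial in $d$, our near-linear algorithm uses $O(\log n)$ rounds. The excess over $\log d$ comes entirely from the fine schedule, and we do not know whether it is necessary. It is also open how close an algorithm with logarithmically many rounds can come to the $\Omega(n\log n)$ query bound of \cite{BRS26}. Most of the exponent in our polylogarithmic overhead pays for guessing the coarse schedule, so a rule that reads the step lengths from the answers could reduce it considerably. Finally, our algorithm relies heavily on randomness, and the corresponding tradeoff for deterministic algorithms remains to be determined.

\end{document}
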